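\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf A short proof of the stabilization of non-admissible curves for nonholonomic systems of degree one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grushkovskaya and Zuyev proved that a sampled oscillating feedback, with a suitable gain and a small sampling period, drives a driftless control-affine system exponentially into a prescribed neighborhood of a reference curve.
They assume that the curve has bounded velocity and that, in a tube around it, the control vector fields and their first brackets provide a frame with bounded inverse, while the fields and their Lie derivatives up to order two are bounded.
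We give a short, self-contained proof under the same hypotheses.
It consists of one integration by parts and one scalar recursion, and needs no Volterra series, Gr\"onwall estimate, or case distinction.
An example shows that the bound on the sampling period must depend on the gain. In that example, the dependence given by our proof is optimal up to a constant factor.
\end{abstract}

\section{INTRODUCTION}
Consider the underactuated system
\begin{equation}\label{Sigma}
\dot x=\sum_{i=1}^m u_if_i(x),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad m<n,
\end{equation}
with vector fields $f_i\in C^2(\mathbb R^n;\mathbb R^n)$.
Its equilibria are subject to Brockett's obstruction to stabilization by regular time-invariant feedback~\cite{Bro83}, and most curves in $\mathbb R^n$ are not admissible, that is, they are not trajectories of~\eqref{Sigma}.
Such curves can nevertheless be followed approximately, for instance by highly oscillatory inputs~\cite{SL91} or by the transverse function method~\cite{MS03}.
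Building on~\cite{Zu16}, Grushkovskaya and Zuyev~\cite{GZ19} gave an explicit sampled feedback for this task. Their main theorem states that it stabilizes a prescribed neighborhood of the curve exponentially, provided that first-order brackets suffice for controllability and certain uniform bounds hold near the curve.

The proof in~\cite{GZ19} imports a Gr\"onwall-type estimate and a Volterra expansion, and computes the second-order terms of that expansion. It then separates two cases according to the size of the error, and treats the times before and after entry into the target neighborhood differently. Three thresholds for the sampling period arise along the way.
The extension to partial stabilization in~\cite{GVZ23} has the same structure.
In~\cite{GZ23}, tracking with a sufficiently large gain is deduced from more general results on time-varying potentials.
The recent work~\cite{GHZ26}, on stabilization of an equilibrium, takes the expansion over one period as an assumption.

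This note proves the theorem of~\cite{GZ19} from elementary calculus, using two observations.
First, the oscillating part of the control has a primitive that vanishes at both ends of a sampling interval. One integration by parts therefore produces the required brackets, and all other terms are of higher order and need not be computed.
Second, the new sampled error is bounded by a convex combination of the old one and a fixed radius. This single inequality gives invariance, attraction, and the decay rate, wherever the solution starts in the prescribed initial ball. Only one smallness condition is needed.

The tools themselves are known.
Integration by parts is the classical device of Lie bracket averaging~\cite{KJ87,SL91,DSEJ13}.
The plan of estimating one period and then iterating comes from~\cite{Zu16,GZ19}, and an affine inequality for the sampled errors already occurs in~\cite{GZ19}.
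A direct bound on the motion between samples, like ours, is used in~\cite{GHZ26}.
Our contribution is the shorter argument and the explicit estimate that it yields.

Section~2 states the result, and Section~3 examines the bound on the sampling period in an example. The complete proof is in the Appendix.

\subsection{Notations and definitions}
We write $\mathbb R^+=[0,\infty)$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The open ball of radius $\delta$ about $y$ is $B_\delta(y)$, and $B_\delta(\mathcal S)=\bigcup_{y\in\mathcal S}B_\delta(y)$ for a set $\mathcal S$. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$. For vector fields $f$ and $g$, put $L_gf=\frac{\partial f}{\partial x}g$ and $[f,g]=L_fg-L_gf$.
Given $\varepsilon>0$, let $t_j=j\varepsilon$ for $j=0,1,2,\dots$. Both definitions below are those of~\cite{GZ19}.

\begin{definition}
For a curve $\gamma:\mathbb R^+\to\mathbb R^n$ and a feedback $u(t,x,\gamma)$, a \emph{$\pi_\varepsilon$-solution} of~\eqref{Sigma} starting at $x^0$ is an absolutely continuous map $x:\mathbb R^+\to\mathbb R^n$ with $x(0)=x^0$ and
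$$
\dot x(t)=\sum_{i=1}^m u_i\big(t,x(t_j),\gamma(t_j)\big)f_i(x(t)),\qquad t\in[t_j,t_{j+1}),\quad j\ge0.
$$
\end{definition}

\subsection{Stability of a family of sets}
\begin{definition}
A family $\{\mathcal S_t\}_{t\ge0}$ of non-empty subsets of $\mathbb R^n$ is \emph{exponentially stable} in the sense of $\pi_\varepsilon$-solutions if, for some $\hat\delta,\lambda>0$, the $\pi_\varepsilon$-solution starting at any $x^0\in B_{\hat\delta}(\mathcal S_0)$ satisfies ${\rm dist}(x(t),\mathcal S_t)\le C(x^0)e^{-\lambda t}$ for all $t\ge0$.
\end{definition}

\subsection{Problem statement}
\begin{problem}
For a curve $\gamma$ and a radius $\rho>0$, find a feedback that makes the family
\begin{equation}\label{set}
\mathcal S_t^\rho=B_\rho(\gamma(t)),\qquad t\ge0,
\end{equation}
exponentially stable in the sense of Definition~2.
\end{problem}
As in~\cite{GZ19}, the system is assumed to have degree of nonholonomy one in a tube $D=\bigcup_{t\ge0}B_r(\gamma(t))$ with $r>\rho$. This means that there are index sets $S_1\subseteq\{1,\dots,m\}$ and $S_2\subseteq\{1,\dots,m\}^2$, with $|S_1|+|S_2|=n$, for which the matrix
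$$
\mathcal F(x)=\Big(\big(f_i(x)\big)_{i\in S_1}\ \ \big([f_{p_1},f_{p_2}](x)\big)_{p=(p_1,p_2)\in S_2}\Big)
$$
is nonsingular at every $x\in D$.

\section{MAIN RESULTS}
\subsection{Control design}
Fix a gain $\alpha>0$ and pairwise distinct positive integers $\kappa_p$, $p\in S_2$. In vector form, the feedback of~\cite{GZ19} is
\begin{align}
u^\varepsilon(t,x,\gamma)={}&\sum_{i\in S_1}a_ie_i\nonumber\\
&+\sum_{p\in S_2}\sqrt{\frac{4\pi\kappa_p|a_p|}{\varepsilon}}
\Big(e_{p_1}\cos\frac{2\pi\kappa_pt}{\varepsilon}+{\rm sign}(a_p)\,e_{p_2}\sin\frac{2\pi\kappa_pt}{\varepsilon}\Big),\label{cont}
\end{align}
where the $a_i$ and $a_p$ are the components of
\begin{equation}\label{a}
a(x,\gamma)=-\alpha\mathcal F^{-1}(x)(x-\gamma).
\end{equation}

\subsection{Stability analysis}
The following is Theorem~1 of~\cite{GZ19}, supplemented by a formula for the threshold and an estimate of the error.

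\begin{theorem}\label{main}
Let $\gamma\in C^1(\mathbb R^+;\mathbb R^n)$, $r,\mu,M>0$, and $\nu\ge0$. Suppose that $\|\dot\gamma(t)\|\le\nu$ for all $t\ge0$ and that, throughout $D=\bigcup_{t\ge0}B_r(\gamma(t))$, the matrix $\mathcal F$ is nonsingular and
$$
\|\mathcal F^{-1}\|\le\mu,\qquad
\|f_i\|,\ \|L_{f_k}f_i\|,\ \|L_{f_l}L_{f_k}f_i\|\le M\quad(1\le i,k,l\le m).
$$
Then there is a constant $K$, depending only on $m,r,\mu,M$ and the $\kappa_p$, with the following property. Let $0<\rho<\delta<r$, $\alpha>\nu/\rho$, and
\begin{equation}\label{eps}
0<\varepsilon<\hat\varepsilon:=\frac1\alpha\left(\frac{\min\{\rho-\nu/\alpha,\ r-\delta\}}{4K}\right)^2.
\end{equation}
For every $x^0$ with $\|x^0-\gamma(0)\|\le\delta$, the $\pi_\varepsilon$-solution of~\eqref{Sigma} with the feedback~\eqref{cont}--\eqref{a} exists for all $t\ge0$ and satisfies
\begin{equation}\label{est}
\|x(t)-\gamma(t)\|\le\|x^0-\gamma(0)\|\,e^{-\alpha t}+\frac\nu\alpha+4K\sqrt{\alpha\varepsilon}.
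\end{equation}
In particular, the family~\eqref{set} is exponentially stable, with $\hat\delta=\delta-\rho$ and $\lambda=\alpha$.
\end{theorem}

The same proof gives Corollary~1 of~\cite{GZ19}.

\begin{corollary}\label{cor}
If, in addition, $\dot\gamma(t)\to0$ as $t\to\infty$, then every solution in Theorem~\ref{main} satisfies $\|x(t)-\gamma(t)\|\to0$.
\end{corollary}

\begin{remark}
The statement in~\cite{GZ19} mentions $\hat\varepsilon$ before $\alpha$, but the threshold constructed in its proof depends on $\alpha$, as ours does. The theorem has to be read in this way: Proposition~\ref{sharp} below shows that, in general, no single $\hat\varepsilon$ serves all $\alpha>\nu/\rho$.
\end{remark}

\section{EXAMPLE}
This section is not needed for the proof of Theorem~\ref{main}. Take the following variant of Brockett's integrator, with $\nu>0$:
\begin{equation}\label{ex}
\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=u_1+x_1u_2,\qquad\gamma(t)=(0,0,\nu t)^\top.
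\end{equation}
Let $S_1=\{1,2\}$, $S_2=\{(1,2)\}$, and $\kappa_{12}=1$. Here $[f_1,f_2]=(0,0,1)^\top$ and $\det\mathcal F\equiv1$. Since $|x_1|<r$ in $D$, the hypotheses of Theorem~\ref{main} hold for every $r>0$.

\begin{proposition}\label{sharp}
Let $\rho>0$ and $\alpha>\nu/\rho$. If the family~\eqref{set} is exponentially stable for~\eqref{ex} with the feedback~\eqref{cont}--\eqref{a}, then
\begin{equation}\label{nec}
\varepsilon\le\min\Big\{\frac2\alpha,\ \frac\pi\nu\Big(\rho-\frac\nu\alpha\Big)^2\Big\}.
\end{equation}
\end{proposition}
\noindent\emph{Proof.}
Suppose that $x(t_j)-\gamma(t_j)=(0,0,z_j)^\top$. Then $a=(0,0,-\alpha z_j)^\top$. With $c=-\alpha\varepsilon z_j$ and $t=t_j+\varepsilon s$, $0\le s\le1$, integration gives
\begin{gather*}
x_1=\sqrt{|c|/\pi}\,\sin2\pi s,\qquad x_2={\rm sign}(c)\sqrt{|c|/\pi}\,(1-\cos2\pi s),\\
x_3-\gamma_3=z_j+x_1+(c-\nu\varepsilon)s-\frac{c}{4\pi}\sin4\pi s.
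\end{gather*}
Thus the next sampled error has the same form, with
$$
z_{j+1}+\nu/\alpha=(1-\alpha\varepsilon)(z_j+\nu/\alpha).
$$
If $\alpha\varepsilon>2$, the choice $z_0=0$ gives an unbounded error.
The choice $z_0=-\nu/\alpha$ gives $z_j\equiv z_0$ and $c=\nu\varepsilon$, so that $|x_3-\gamma_3|=\nu/\alpha+\sqrt{\nu\varepsilon/\pi}$ at $s=3/4$ in every period. Exponential stability forces this number to be at most $\rho$.
Both initial points lie in $\mathcal S_0^\rho$, so~\eqref{nec} follows.\hfill$\square$

\medskip
Fix $\nu,\rho,\delta,r$, and put $q(\alpha)=\alpha^{-1}(\rho-\nu/\alpha)^2$.
The right-hand side of~\eqref{nec} is at most $2\pi q(\alpha)/\rho$ for $\alpha\le2\nu/\rho$, and at most $8q(\alpha)/\rho^2$ for larger $\alpha$.
On the other hand, $\hat\varepsilon\ge q(\alpha)\min\{1,(r-\delta)/\rho\}^2/(4K)^2$.
For this system, the threshold~\eqref{eps} is therefore optimal up to a factor independent of $\alpha\in(\nu/\rho,\infty)$.

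\section{CONCLUSIONS AND FUTURE WORK}
Under the hypotheses of~\cite{GZ19} and the single condition~\eqref{eps}, the tracking error is bounded by a transient of rate $\alpha$, a lag $\nu/\alpha$, and an oscillation of order $\sqrt{\alpha\varepsilon}$.
Only systems of degree one and sampled solutions have been treated.
The recursion in the Appendix uses the feedback only through the two estimates of Lemma~\ref{step}, so a natural next step is to look for equally short proofs of such estimates for higher-order brackets.

\appendix
\section{Proof of the main result}
We assume the hypotheses of Theorem~\ref{main} and write
$$
\theta=\alpha\varepsilon,\qquad x^j=x(t_j),\qquad\gamma^j=\gamma(t_j),\qquad E_j=\|x^j-\gamma^j\|.
$$

\subsection{One sampling interval}
\begin{lemma}\label{step}
There is a constant $K\ge r$, depending only on $m,r,\mu,M$ and the $\kappa_p$, such that the following holds. If $h=\sqrt{\theta E_j/r}$ satisfies $h\le1$ and $E_j+Kh<r$, then the solution starting from $x^j$ exists on $[t_j,t_{j+1}]$, and on this interval
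\begin{equation}\label{one}
\|x(t)-x^j\|\le Kh,\qquad\|x^{j+1}-x^j+\theta(x^j-\gamma^j)\|\le Kh^3.
\end{equation}
\end{lemma}
\noindent\emph{Proof.}
The constants in $O(\cdot)$ depend only on $m,r,\mu,M$ and the $\kappa_p$. We take $K\ge r$ larger than all of them.

Let $b=\varepsilon a(x^j,\gamma^j)$, so that $\mathcal F(x^j)b=-\theta(x^j-\gamma^j)$ and $\|b\|\le\mu rh^2$. Set $b_i=0$ for $i\in\{1,\dots,m\}\setminus S_1$. Since $\kappa_pt_j/\varepsilon$ is an integer, $y(s)=x(t_j+\varepsilon s)$ solves
$$
y'=\sum_{i=1}^m\big(b_i+v_i(s)\big)f_i(y),\qquad y(0)=x^j,
$$
where $v$ and its primitive $V$ are
\begin{align*}
v(s)&=\sum_{p\in S_2}\sqrt{4\pi\kappa_p|b_p|}\,\Big(e_{p_1}\cos2\pi\kappa_ps+{\rm sign}(b_p)\,e_{p_2}\sin2\pi\kappa_ps\Big),\\
V(s)&=\sum_{p\in S_2}\sqrt{\frac{|b_p|}{\pi\kappa_p}}\,\Big(e_{p_1}\sin2\pi\kappa_ps+{\rm sign}(b_p)\,e_{p_2}(1-\cos2\pi\kappa_ps)\Big).
\end{align*}
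Thus $b=O(h^2)$, both $v$ and $V$ are $O(h)$, and $V(0)=V(1)=0$.

While $y$ remains in $B_r(\gamma^j)\subset D$, its speed is $O(h)$, hence at most $Kh$. As $E_j+Kh<r$, it stays in a compact subset of this ball and exists for $0\le s\le1$. This proves the first estimate.
By the chain rule, $f_i(y)$ and $L_{f_k}f_i(y)$ also have derivatives $O(h)$, so they differ from their values at $x^j$ by $O(h)$.

Now integrate the terms $v_if_i(y)$ by parts, and then freeze the vector fields at $x^j$:
\begin{align}
x^{j+1}-x^j&=\sum_ib_i\int_0^1f_i(y)\,ds-\sum_{i,k}\int_0^1V_i\,(b_k+v_k)\,L_{f_k}f_i(y)\,ds\nonumber\\
&=\sum_ib_if_i(x^j)-\sum_{i,k}L_{f_k}f_i(x^j)\int_0^1V_iv_k\,ds+O(h^3).\label{parts}
\end{align}
Here we used that $b_i$ and $V_iv_k$ are $O(h^2)$, and that $V_ib_k=O(h^3)$.
The $\kappa_p$ are distinct, so orthogonality of the trigonometric system gives
$$
\int_0^1Vv^\top ds=\sum_{p\in S_2}b_p\big(e_{p_1}e_{p_2}^\top-e_{p_2}e_{p_1}^\top\big).
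$$
Hence the right-hand side of~\eqref{parts} equals
$$
\sum_{i\in S_1}b_if_i(x^j)+\sum_{p\in S_2}b_p[f_{p_1},f_{p_2}](x^j)+O(h^3)=\mathcal F(x^j)b+O(h^3),
$$
which is the second estimate.\hfill$\square$

\subsection{Proof of Theorem~\ref{main}}
Take $K$ from Lemma~\ref{step}, and put $\eta=K\sqrt\theta$ and $R=\nu/\alpha+\eta$. Condition~\eqref{eps} says that
$$
4\eta<\min\{\rho-\nu/\alpha,\ r-\delta\}.
$$
In particular, $R<\delta$. Since $K\ge r$, we also have $\theta<1$ and $\nu\varepsilon\le\theta r\le\eta$.

Suppose that $E_j\le\delta$. Then $h\le\sqrt\theta<1$ and $E_j+Kh\le\delta+\eta<r$, so the lemma applies, with $Kh\le\eta$ and $Kh^3\le\theta\eta$. As $\|\gamma^{j+1}-\gamma^j\|\le\nu\varepsilon=\theta\nu/\alpha$, we obtain
\begin{equation}\label{rec}
E_{j+1}\le(1-\theta)E_j+Kh^3+\|\gamma^{j+1}-\gamma^j\|\le(1-\theta)E_j+\theta R.
\end{equation}
The last expression is at most $\delta$. By induction, the solution exists for all $t\ge0$ and $E_j\le(1-\theta)^jE_0+R$ for all $j$.

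For $t\in[t_j,t_{j+1}]$ we have $(1-\theta)^j\le e^{-\alpha t_j}\le e^{-\alpha t}+\theta$. Together with $\theta E_0\le\eta$ and the first estimate in~\eqref{one}, this gives
$$
\|x(t)-\gamma(t)\|\le E_j+\eta+\nu\varepsilon\le E_0e^{-\alpha t}+\frac\nu\alpha+4\eta,
$$
which is~\eqref{est}. Finally, $\nu/\alpha+4\eta<\rho$, so ${\rm dist}(x(t),\mathcal S_t^\rho)\le E_0e^{-\alpha t}$ for every $x^0\in B_\delta(\gamma(0))=B_{\delta-\rho}(\mathcal S_0^\rho)$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}
In~\eqref{rec} we have $Kh^3\le\theta\eta E_j/r\le\theta E_j/4$, and now $\|\gamma^{j+1}-\gamma^j\|\to0$. The finite number $\ell=\limsup_jE_j$ therefore satisfies $\ell\le(1-3\theta/4)\ell$, so $\ell=0$. For $t\in[t_j,t_{j+1}]$, the first estimate in~\eqref{one} yields
$$
\|x(t)-\gamma(t)\|\le E_j+K\sqrt{\theta E_j/r}+\|\gamma(t)-\gamma^j\|,
$$
and the right-hand side tends to zero as $t\to\infty$.\hfill$\square$

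\end{document}
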